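# Grid Search with Common Random Numbers: Critical Rates and Worst-Case Limits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Grid search estimates the maximum of a simulated objective by the largest of $m$ sample means, each based on $n$ replications. Ensor and Glynn found its limit in the critical case $\log m\sim cn$ when the grid points are simulated independently. We treat dependent noise, such as that produced by common random numbers. For every dependence structure whose exponential moments of each order are uniformly bounded, we find the exact worst-case limit over grids when $\log m\sim cn$. We then suppose that $\mathrm E|X(\theta)-X(\theta')|^p\le K\|\theta-\theta'\|^\gamma$ on $[0,1]^d$ with $\gamma<d$, which allows discontinuous sample paths. Under a regularity condition on the tails, consistency then requires only $n\gg\sqrt{\log m}$ for Gaussian marginals and $n\gg\log\log m$ for bounded noise. For $\gamma\le1$ and well-spread grids, these rates are sharp in the worst case over dependence structures, and we compute the exact limit in the new critical case.

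## 1. INTRODUCTION

When configurations of a stochastic system are compared by simulation, it is standard practice to drive all of them with the same random numbers. Errors at nearby configurations then move together, so an optimization procedure should have fewer chances to be misled by noise. We determine how much protection this gives to grid search.

Let $\Lambda=[0,1]^d$, and let $(X(\theta):\theta\in\Lambda)$ be random variables on one probability space. We call their joint law the *coupling*. The objective is $\alpha(\theta)=\mathrm EX(\theta)$, and $\alpha^*=\sup_\Lambda\alpha$. Let $X_1,X_2,\dots$ be independent copies of the whole family, realized on the product space. A *grid* $\Lambda_m$ is a deterministic set of at most $m$ points of $\Lambda$. With $m=m_n\to\infty$, grid search reports

$$M_n=\max_{\theta\in\Lambda_{m_n}}\overline X_n(\theta),\qquad \overline X_n(\theta)=\frac1n\sum_{i=1}^nX_i(\theta).$$

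Ensor and Glynn [EG97], building on Devroye [Dev78], studied independent $X(\theta)$'s. For light-tailed noise, $M_n$ is consistent when $\log m_n/n\to0$. When $\log m_n/n\to c$, they showed under smoothness conditions that $M_n$ converges to a constant, which can be written as

$$\max_{\theta\in\Lambda}\ \inf_{\lambda>0}\ \frac{c+\log \mathrm Ee^{\lambda X(\theta)}}{\lambda}.\tag{1.1}$$

The infimum is now known as the entropic value-at-risk [AJ12]. Convergence rates and limit laws for random search appear in [CG13].

The condition $\log m_n=o(n)$ comes from a union bound, so it remains sufficient under common random numbers; compare [KSH02]. At the other extreme, continuous sample paths with an integrable envelope allow any $m_n$. Discrete-event simulations often fall in between. A parameter change of size $\delta$ may reorder events with probability of order $\delta$, so the output is continuous in mean although its paths jump (see [GY92] for background).

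We prove two main results.

The first concerns an arbitrary coupling with uniformly bounded exponential moments of each order. Theorem 2.1 gives the formula that replaces (1.1). It bounds $M_n$ on every grid and is attained on a suitable space-filling grid. The uniform error in this regime vanishes on all grids exactly when the family is relatively compact in $L^2$.

For couplings that are continuous in mean, the critical case must therefore be sought elsewhere, and the second result finds it. Suppose that $\mathrm E|X(\theta)-X(\theta')|^p\le K\|\theta-\theta'\|^\gamma$ with $q=\gamma/d<1$. Suppose also that the upper $e^{-u}$-quantiles of the output grow like a concave function $Q(u)$, as made precise in A4 below. Then the role of $\log m$ is taken over by

$$\sum_{j\ge0}Q\big(q(1-q)^j\log m\big).$$

This has order $\log\log m$ for bounded noise, $\sqrt{\log m}$ for Gaussian marginals, and $\log m$ for exponential tails. Theorem 3.1 bounds $M_n$ on every grid when $n$ is proportional to this quantity. Theorem 4.1 shows that, for $\gamma\le1$ and well-spread grids, a single stationary copula attains the bound exactly, whatever the marginals. For bounded noise and a unique maximizer, we also show that the usual central limit theorem holds on fine grids as long as $\log\log m_n=o(\sqrt n)$, and can fail beyond that.

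The closest earlier work on dependent noise is that of Blanchard, Cohen and Kontorovich [BCK24], who study the uniform law of large numbers over infinite families of $\{0,1\}$-valued variables. They show that total boundedness is necessary and that integrability of the covering numbers is sufficient. They also show, by a tree construction, that this sufficient condition is best possible among conditions on covering numbers. Our results are quantitative counterparts on finite grids, in the range where the uniform law can fail, and they allow unbounded noise. For jointly Gaussian noise, Biau [Bia26] expresses the bias of the maximum as a Gaussian width.

Our methods also have precedents. The grid in Section 2 is chosen in the spirit of the subsequence principle [Ald77], and the change of measure there is a conditional form of the one in [EG97]. Section 3 uses a form of chaining. The copula in Section 4 is a storm model of the type used for spatial extremes [Sch02], with stronger storms more localized, as in [HOT21].

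Section 2 treats arbitrary couplings. Section 3 proves the upper bounds for couplings that are Hölder in mean, and Section 4 shows that they are attained. Throughout, $\|\cdot\|$ is the maximum norm, $\Rightarrow$ is weak convergence, and "w.h.p." means with probability tending to one. Constants $C$ do not depend on $n$ or $\theta$.

## 2. GRID SEARCH WITH ARBITRARILY DEPENDENT NOISE

In this section we assume nothing about the dependence. We use a moment condition and the space-filling condition of [EG97].

**A1.** For every $\lambda>0$, $\sup_\theta\mathrm E\exp(\lambda|X(\theta)|)<\infty$.

**A2.** $\Lambda_m=\{\theta_1,\dots,\theta_m\}$, and each subcube of $\Lambda$ of positive volume contains $\theta_j$ for a set of indices $j$ of positive lower density.

For a finite $\sigma$-field $\mathcal G$ of events and $c>0$, put

$$\rho_c(Y\mid\mathcal G)=\inf_{\lambda>0}\frac{c+\mathrm E\log\mathrm E[e^{\lambda Y}\mid\mathcal G]}{\lambda},\qquad R(c)=\inf_{\mathcal G\text{ finite}}\ \sup_{\theta\in\Lambda}\ \rho_c(X(\theta)\mid\mathcal G).$$

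**THEOREM 2.1.** *Assume A1.*

i.) *For any grids, if $\limsup\log m_n/n\le c\in(0,\infty)$, then $M_n\le R(c)+\epsilon$ w.h.p. for every $\epsilon>0$.*

ii.) *There is a sequence $(\theta_j)$ satisfying A2, depending only on the family $(X(\theta))$, such that*
$$M_n\Rightarrow R(c)$$
*whenever $\log m_n/n\to c\in(0,\infty)$.*

The replications estimate the probabilities of finitely many events accurately, so the search cannot exploit those events. The theorem says that a suitable grid exploits everything else. The restriction to finite $\mathcal G$ is essential, since one uniform random number may generate all the $X(\theta)$'s.

If the $X(\theta)$'s are independent and Theorem 4.1 of [EG97] also applies, then $R(c)$ equals (1.1). The trivial $\sigma$-field gives one inequality, and part i.) gives the other.

The proof needs a lower bound that is uniform in both $\theta$ and $\mathcal G$. Write $\mathcal G^n$ for the product $\sigma$-field on the first $n$ replications.

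**LEMMA 2.2.** *Assume A1, and let $c,\delta>0$. There is a constant $C$ such that, for all $\theta$, $n$ and finite $\mathcal G$, with probability at least $1-C/n$,*
$$\mathrm P\big(\overline X_n(\theta)\ge\rho_c(X(\theta)\mid\mathcal G)-2\delta\ \big|\ \mathcal G^n\big)\ge\tfrac12e^{-n(c+\delta)}.$$

**PROOF.** Put $Y=X(\theta)$, $\psi(\lambda)=\mathrm E\log\mathrm E[e^{\lambda Y}\mid\mathcal G]$ and $h(\lambda)=\lambda\psi'(\lambda)-\psi(\lambda)$. The function $h$ is continuous and nonnegative, with $h(0)=0$. Take $\lambda=c/\delta$ if $h(c/\delta)\le c$. Otherwise take $\lambda\in(0,c/\delta)$ with $h(\lambda)=c$. In both cases $h(\lambda)\le c$ and

$$\psi'(\lambda)=\frac{c+\psi(\lambda)}\lambda-\frac{c-h(\lambda)}\lambda\ge\rho_c(Y\mid\mathcal G)-\delta.$$

Let $\ell=\lambda Y-\log\mathrm E[e^{\lambda Y}\mid\mathcal G]$ and $d\widetilde{\mathrm P}=e^\ell d\mathrm P$. Then $\widetilde{\mathrm P}=\mathrm P$ on $\mathcal G$, $\widetilde{\mathrm E}Y=\psi'(\lambda)$ and $\widetilde{\mathrm E}\ell=h(\lambda)$.

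Jensen's inequality gives $\mathrm E\big(\mathrm E[e^{\lambda Y}\mid\mathcal G]^t\big)\le\mathrm Ee^{t\lambda Y}$ for $|t|\ge1$. Since $\lambda\le c/\delta$, each exponential moment of $|\ell|$ is therefore bounded uniformly in $\theta$ and $\mathcal G$. So is $\widetilde{\mathrm E}(Y^2+\ell^2)$.

Let the replications be independent under $\widetilde{\mathrm P}$. By Chebyshev's inequality, the event

$$D=\{\overline X_n(\theta)\ge\psi'(\lambda)-\delta,\ \ \ell_1+\dots+\ell_n\le n(c+\delta)\}$$

has $\widetilde{\mathrm P}(D^c)\le C/n$. Thus $\widetilde{\mathrm P}(D\mid\mathcal G^n)\ge1/2$ outside a $\mathcal G^n$-event whose probability, under either measure, is at most $2C/n$. Finally, $\mathrm P(D\mid\mathcal G^n)\ge e^{-n(c+\delta)}\widetilde{\mathrm P}(D\mid\mathcal G^n)$. □

**PROOF OF THEOREM 2.1.** Each function $c\mapsto\rho_c(X(\theta)\mid\mathcal G)-\alpha(\theta)$ is concave and nondecreasing, with values in $[0,c+C]$. These functions are therefore locally equicontinuous on $(0,\infty)$, and $R$ is continuous there.

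For i.), put $x=R(c)+\epsilon$. Choose $c'>c$ and a finite $\mathcal G$ with $\rho_{c'}(X(\theta)\mid\mathcal G)<x$ for every $\theta$. Let $A_1,\dots,A_l$ be the atoms of $\mathcal G$ of positive probability, let $p_k=\mathrm P(A_k)$, and let $\hat p_k$ be the fraction of replications falling in $A_k$. For fixed $\delta>0$, w.h.p. $|\hat p_k-p_k|\le\delta p_k$ for all $k$.

Given $\theta$, choose $\lambda>0$ with $c'+\psi(\lambda)\le\lambda x$, where $\psi$ is as in the lemma. Write

$$\log\mathrm E[e^{\lambda X(\theta)}\mid A_k]=\lambda\mu_k+\psi_k,\qquad \mu_k=\mathrm E[X(\theta)\mid A_k],\quad\psi_k\ge0.$$

Then $\sum p_k\psi_k\le\lambda(x-\alpha(\theta))$ and $\sum p_k|\mu_k|\le\mathrm E|X(\theta)|$. On the event above,

$$\sum_k\hat p_k(\lambda\mu_k+\psi_k)\le\psi(\lambda)+C\delta\lambda\le\lambda(x+\epsilon)-c',$$

provided that $C\delta\le\epsilon$. Chernoff's bound then gives $\mathrm P(\overline X_n(\theta)>x+\epsilon\mid\mathcal G^n)\le e^{-nc'}$. Since $m_ne^{-nc'}\to0$, part i.) follows.

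For ii.), we construct the points $\theta_j$ together with increasing finite $\sigma$-fields $\mathcal G_j$, starting with $\mathcal G_1$ trivial. Enumerate the positive rationals as $c_1,c_2,\dots$. The points with odd index run through any sequence satisfying A2. If $j$ is $2^k$ times an odd number, with $k\ge1$, choose $\theta_j$ so that

$$\rho_{c_k}(X(\theta_j)\mid\mathcal G_j)\ge R(c_k)-1/j.$$

This is possible by the definition of $R$. For every $j$, partition $\mathbb R$ into the cell $\{|x|>j\}$ and finitely many intervals of length at most $1/j$. Let $\mathcal G_{j+1}$ be generated by $\mathcal G_j$ and the cell containing $X(\theta_j)$.

Suppose that $\log m_n/n\to c$. Choose $c_k<c$ with $R(c_k)>R(c)-\epsilon$, and then $0<\delta<\min(\epsilon,c-c_k)$. Put $r=R(c_k)-3\delta$. Let $I_n$ consist of the indices $j\in[n,m_n]$ that are $2^k$ times an odd number, so that $|I_n|\sim m_n/2^{k+1}$.

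Let $E_j$ be the smallest $\mathcal G_{j+1}^n$-measurable set containing $\{\overline X_n(\theta_j)\ge r\}$, and put $P_j=\mathrm P(E_j\mid\mathcal G_j^n)$. By Lemma 2.2 and Markov's inequality, w.h.p. at least half of the $j\in I_n$ have $P_j\ge\frac12e^{-n(c_k+\delta)}$. Hence $\sum_{j\in I_n}P_j\to\infty$ in probability.

Since $(1-P_j)e^{P_j}\le1$, successive conditioning gives

$$\mathrm E\prod_{j\in I_n}e^{P_j}\mathbf 1_{E_j^c}\le1.$$

It follows that w.h.p. some $E_j$ with $j\in I_n$ occurs.

On $E_j$, either $\overline X_n(\theta_j)\ge r-1/j$, or $|X_i(\theta_j)|>j$ for some $i\le n$. By A1, the second alternative occurs for some $j\ge n$ with probability at most $Cne^{-n}$. Thus $M_n\ge R(c)-5\epsilon$ w.h.p. Together with i.), this proves ii.). □

We can now say which couplings produce false maxima when $\log m\sim cn$. Let $R_0$ be the function $R$ for the centered family $X(\theta)-\alpha(\theta)$, and put

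$$\chi^2=\inf_{\mathcal G\text{ finite}}\ \sup_\theta\ \mathrm E\,\mathrm{Var}(X(\theta)\mid\mathcal G).$$

**PROPOSITION 2.3.** *Assume A1.*

i.) *If $\{X(\theta):\theta\in\Lambda\}$ is relatively compact in $L^2$, then $R(c)=\alpha^*$ and $R_0(c)=0$ for all $c>0$.*

ii.) *Otherwise $\chi>0$, $R_0(c)>0$ for all $c>0$, and $R_0(c)=\chi\sqrt{2c}+O(c^{2/3})$ as $c\downarrow0$.*

**PROOF.** If the family is relatively compact, approximating a finite net by simple functions shows that $\chi=0$. Conversely, if $\chi=0$, the family lies arbitrarily close to bounded subsets of finite-dimensional spaces, so it is relatively compact.

Put $D=X(\theta)-\mathrm E[X(\theta)\mid\mathcal G]$, $v=\mathrm ED^2$ and $W=\mathrm E[e^{\lambda D}-1-\lambda D\mid\mathcal G]\ge0$. Then

$$\rho_c(X(\theta)\mid\mathcal G)-\alpha(\theta)=\inf_{\lambda>0}\frac{c+\phi(\lambda)}\lambda,\qquad\phi(\lambda)=\mathrm E\log(1+W).\tag{2.1}$$

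By A1 and the Cauchy–Schwarz inequality, $0\le\phi(\lambda)\le\lambda^2\mathrm E[D^2e^{\lambda|D|}]\le C_\lambda\sqrt v$. If $\chi=0$, this gives $0\le R_0(c)\le c/\lambda$ for every $\lambda$. Since $\alpha^*\le R(c)\le\alpha^*+R_0(c)$, part i.) follows.

For $\lambda\le1$, the inequalities $W-W^2/2\le\log(1+W)\le W$ give $\phi(\lambda)=\lambda^2v/2+O(\lambda^3)$, uniformly in $\theta$ and $\mathcal G$. By convexity, $\phi(\lambda)/\lambda$ is nondecreasing. Restricting (2.1) to $\lambda\le c^{1/3}$ therefore changes it by at most $c^{2/3}$, and the same is true with $\lambda^2v/2$ in place of $\phi$. Hence (2.1) equals $\sqrt{2cv}+O(c^{2/3})$, uniformly. As $R_0$ is nondecreasing, ii.) follows. □

## 3. GRID SEARCH WITH NOISE THAT IS HÖLDER IN MEAN

Under A1, Proposition 2.3 shows that a coupling that is continuous in mean square tolerates every exponential growth rate of $m_n$. To find how much more it tolerates, we quantify the continuity.

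**A3.** There are $p\ge1$, $\gamma\in(0,d)$ and $K<\infty$ such that
$$\mathrm E|X(\theta)-X(\theta')|^p\le K\|\theta-\theta'\|^\gamma,\qquad\theta,\theta'\in\Lambda.$$

Put $q=\gamma/d$. The condition involves only two parameter values at a time, and $\gamma=1$ is the natural exponent for output with jumps. For $\gamma>d$, Kolmogorov's criterion would give continuous paths. We do not treat $\gamma=d$.

Let $F_\theta$ be the distribution function of $X(\theta)$, and let $x_\theta(u)=F_\theta^{-1}(1-e^{-u})$.

**A4.** For some $\lambda>0$, $\sup_\theta\mathrm E\exp(\lambda|X(\theta)|)<\infty$. Moreover,
$$x_\theta(u)/Q(u)\to\sigma(\theta)\quad\text{as }u\to\infty,\text{ uniformly in }\theta,$$
where $\sigma$ is continuous and $Q$ is concave and nondecreasing on $[0,\infty)$, with $Q(u)=u$ for $u\le1$. Either $Q$ is unbounded (the *unbounded case*), or $Q(u)=\min(u,1)$ (the *bounded case*).

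In the unbounded case $\sigma\ge0$. In the bounded case $\sigma(\theta)$ is the right endpoint of the support of $X(\theta)$. For $0<a<1$, define

$$V_a(u)=\sum_{j=0}^\infty Q\big(a(1-a)^ju\big),\qquad V=V_q.$$

For $c\ge0$, define

$$\alpha_c(\theta)=\begin{cases}\alpha(\theta)+c\,\sigma(\theta)&\text{in the unbounded case},\\[4pt]\alpha(\theta)+\displaystyle\int_0^{\min(c,1)}\big(\sigma(\theta)-F_\theta^{-1}(t)\big)\,dt&\text{in the bounded case}.\end{cases}$$

The quantile coupling minimizes $L^p$ distance on the line, so A3 implies

$$\int_0^1|F_\theta^{-1}(t)-F_{\theta'}^{-1}(t)|^p\,dt\le K\|\theta-\theta'\|^\gamma.\tag{3.1}$$

In particular, $\alpha_c(\theta)$ is jointly continuous in $(c,\theta)$.

**THEOREM 3.1.** *Assume A3 and A4. For any grids, if $\limsup V(\log m_n)/n\le c<\infty$, then for every $\epsilon>0$, w.h.p.,*
$$\overline X_n(\theta)\le\alpha_c(\theta)+\epsilon\quad\text{for all }\theta\in\Lambda_{m_n}.$$
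*In particular, if $V(\log m_n)/n\to0$ and the grids become dense in $\Lambda$, then $M_n\Rightarrow\alpha^*$.*

Three cases show the range of the theorem.

*Gaussian marginals.* If $F_\theta$ is normal with standard deviation $\sigma(\theta)$, take $Q(u)=\min(u,\sqrt{2u})$. The family need not be jointly Gaussian. Here

$$V(\log m)\sim\frac{\sqrt{2q\log m}}{1-\sqrt{1-q}}.$$

*Bounded noise.* Here

$$V(\log m)\sim\frac{\log\log m}{\log\big(d/(d-\gamma)\big)},$$

and $\alpha_c(\theta)$ is the mean obtained by moving the lowest fraction $\min(c,1)$ of $F_\theta$ to its right endpoint. Thus the Kullback–Leibler ball that underlies (1.1) is replaced by a total variation ball.

*Exponential tails.* If $Q(u)=u$, then $V(\log m)=\log m$, and the rate is the one for independent sampling.

For bounded noise, the same method reaches the scale $n^{-1/2}$. It yields the classical limit theorem for the optimal value [Sha91] without any regularity of the sample paths.

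**THEOREM 3.2.** *Assume A3, and suppose that $|X(\theta)|$ is bounded by a constant independent of $\theta$.*

i.) *For any grids,*
$$\max_{\theta\in\Lambda_{m_n}}|\overline X_n(\theta)-\alpha(\theta)|=O_{\mathrm P}\Big(\frac1{\sqrt n}+\frac{\log\log m_n}n\Big).$$

ii.) *Suppose also that $\alpha$ has a unique maximizer $\theta^*$, that $\alpha^*-\max_{\Lambda_{m_n}}\alpha=o(n^{-1/2})$, and that $\log\log m_n=o(\sqrt n)$. Then*
$$\sqrt n\,(M_n-\alpha^*)\Rightarrow N\big(0,\mathrm{Var}\,X(\theta^*)\big).$$

The proofs assign a cost to each replication that jumps near $\theta$, and show that these costs must grow geometrically. Call nonnegative numbers $z_1,\dots,z_n$ *$(a,u)$-sparse* if

$$\sum_lz_l\le u\qquad\text{and}\qquad a\sum_{l:\,z_l\le z_i}z_l\le z_i\ \text{ for every }i.$$

Write $f_a$ for the function $V_a$ corresponding to $Q(u)=\min(u,1)$.

**LEMMA 3.3.** *The function $V_a$ is continuous, increasing and concave, with $0\le V_a(u)\le u$. Moreover:*

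i.) *If $z_1,\dots,z_n$ are $(a,u)$-sparse, then $\sum_iQ(z_i)\le V_a(u)$.*

ii.) *As $a\to q$, $V_a(u)/V(u)\to1$ uniformly in $u>0$.*

iii.) *As $u\to\infty$, $f_a(u)=\log u/|\log(1-a)|+O(1)$. If $Q$ is unbounded, then $V_a(u)/\log u\to\infty$.*

**PROOF.** The first assertions are inherited from $Q$. By concavity, $Q(u)=\beta u+\int\min(u,t)\,\nu(dt)$ for some $\beta\ge0$ and some finite measure $\nu$ on $[1,\infty)$. Since the terms $a(1-a)^ju$ decrease in $j$,

$$f_a(u)=\min_{k=0,1,\dots}\big[k+(1-a)^ku\big],\qquad V_a(u)=\beta u+\int tf_a(u/t)\,\nu(dt).\tag{3.2}$$

For i.), let $T_k$ be the sum that remains after the $k$ largest $z_i$'s are deleted. The largest remaining term is at least $aT_k$, so $T_k\le(1-a)^ku$. Hence $\sum_i\min(z_i,t)\le kt+(1-a)^ku$ for every $k$. Minimize over $k$, integrate against $\nu$, and add $\beta\sum z_i\le\beta u$.

For ii.), fix $\eta>0$. If $a$ and $a'$ are close enough to $q$, then $(1-a')^{1+\eta}\le1-a$, and $(1-a')^k\le(1+\eta)(1-a)^k$ for all $k\le1/\eta$. Let $k$ attain the minimum defining $f_a(u)$. To bound $f_{a'}(u)$, use the same $k$ if $k\le1/\eta$, and use $\lceil(1+\eta)k\rceil$ otherwise. This gives $f_{a'}\le(1+2\eta)f_a$. Now use symmetry and (3.2).

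For iii.), the first statement follows from (3.2). The second holds because, for each fixed $T$, the number of $j$ with $a(1-a)^ju\ge T$ is $\log u/|\log(1-a)|+O(1)$. □

Let $\pi_j\theta=2^{-j}\lfloor2^j\theta\rfloor$, coordinatewise.

**LEMMA 3.4.** *Assume A3, and fix $a\in(0,q)$. For each $\theta$, let $U(\theta)\ge0$ be a function of $X(\theta)$ with $\mathrm P(U(\theta)>u)\le Ce^{-u}$ for all $u\ge0$. Put $u_n=(q/a)\log(nm_n)$.*

*There are integers $J=J_n=O(\log n)$, with $2^{-J\gamma/p}\le1/n$, for which the following holds w.h.p. For every $\theta\in\Lambda_{m_n}$, there are $(a,u_n)$-sparse numbers $z_1,\dots,z_n$ such that:*

i.) *if $z_i=0$, then $|X_i(\theta)-X_i(\pi_J\theta)|\le1/n$;*

ii.) *if $z_i>0$, then $z_i\ge1$, and some $\theta'$ with $\|\theta'-\theta\|\le2^{-J}$ satisfies $U_i(\theta')\le z_i$ and $|X_i(\theta)-X_i(\theta')|\le1/n$.*

**PROOF.** Put $b=d\log2$, so that $2^{-j\gamma}=e^{-qbj}$. Choose $\epsilon\in(0,1/3)$ so small that, with $\mu=1-3\epsilon$, we have $(1+\epsilon)/\mu\le q/a$. Say that $X$ *jumps at level $j$* at $\theta$ if

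$$|X(\pi_j\theta)-X(\pi_{j-1}\theta)|>e^{-\epsilon qbj/p}.$$

By A3, this event $D_j$ has probability at most $Ke^{-(1-\epsilon)qbj}$. For each fixed $\theta$, almost surely there are finitely many jumps and $X(\pi_j\theta)\to X(\theta)$.

For $J<L\le\infty$, define

$$Z^L(\theta)=\max\big\{\max(qbj,\,U(\pi_j\theta)):\ J<j\le L,\ D_j\text{ occurs}\big\},$$

with $\max\emptyset=0$. For finite $L$, this depends on $\theta$ only through $\pi_L\theta$, which takes at most $e^{b(L+1)}$ values.

We have $e^{\mu qbj}\mathrm P(D_j)\le Ke^{-2\epsilon qbj}$. By Hölder's inequality,

$$\mathrm E\big[e^{\mu U(\pi_j\theta)};D_j\big]\le\big(\mathrm Ee^{(1-\epsilon)U(\pi_j\theta)}\big)^{\mu/(1-\epsilon)}\,\mathrm P(D_j)^{2\epsilon/(1-\epsilon)}\le Ce^{-2\epsilon qbj}.$$

Summing over $j>J$ gives $\mathrm Ee^{\mu Z^L(\theta)}\le1+Ce^{-2\epsilon qbJ}$.

Take $J=\lceil A\log n\rceil$. If the constant $A$ is large enough, then for large $n$ the last bound is at most $1+1/n$, and also

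$$2^{-J\gamma/p}\le1/n,\qquad\sum_{j>J}e^{-\epsilon qbj/p}\le1/n.\tag{3.3}$$

By independence, $\mathrm E\exp\big(\mu\sum_iZ_i^L(\theta)\big)\le e$. Markov's inequality and a union bound show that

$$\sum_iZ_i^L(\theta)\le(q/a)\,bL\quad\text{for all }\theta\in\Lambda\text{ and all finite }L>J,\tag{3.4}$$

except with probability at most $\sum_{L>J}e^{1+b-\epsilon bL}\to0$. In the same way,

$$\sum_iZ_i^\infty(\theta)\le u_n\quad\text{for all }\theta\in\Lambda_{m_n},\tag{3.5}$$

except with probability at most $e/n$.

Suppose that (3.4) and (3.5) hold, and put $z_i=Z_i^\infty(\theta)$. If $z_i>0$, then $L=\lfloor z_i/(qb)\rfloor>J$. A replication $l$ with $z_l\le z_i$ has no jump above level $L$, so $z_l=Z_l^L(\theta)$. By (3.4), these $z_l$ sum to at most $(q/a)bL\le z_i/a$. Together with (3.5), this proves sparsity.

Statement i.) follows from (3.3). So does ii.), on taking $\theta'=\pi_j\theta$, where $j$ is the level of the last jump of replication $i$. □

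**PROOF OF THEOREM 3.1.** We apply Lemma 3.4, writing $y=\pi_J\theta$ and $I=\{i:z_i>0\}$. By Lemma 3.3 i.),

$$|I|\le f_a(u_n).\tag{3.6}$$

Concavity gives $V(u_n)\le(q/a)\big(V(\log m_n)+\log n\big)$. Given $\eta>0$, Lemma 3.3 ii.) therefore lets us choose $a<q$ so that

$$V_a(u_n)\le(c+\eta)n\quad\text{for large }n.\tag{3.7}$$

The point $y$ takes only $n^{O(1)}$ values. By Chernoff's bound, the weak law of large numbers thus holds uniformly in $y$ for any variables indexed by $y$ that have a uniformly bounded exponential moment. All error terms below are uniform over the grid.

*Unbounded case.* Choose $u_0$ so that $x_\theta(u)\le(\sigma(\theta)+\eta)Q(u)$ for all $u\ge u_0$ and all $\theta$. Put

$$U(\theta)=\min\{u\ge u_0:X(\theta)\le(\sigma(\theta)+\eta)Q(u)\}.$$

Then $\mathrm P(U(\theta)>u)\le e^{-u}$ for $u\ge u_0$, as Lemma 3.4 requires. For $i\in I$ and large $n$, that lemma and the continuity of $\sigma$ give $X_i(\theta)\le(\sigma(\theta)+2\eta)Q(z_i)+1/n$. By Lemma 3.3 i.) and (3.7),

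$$\overline X_n(\theta)\le\overline X_n(y)+\frac1n\sum_{i\in I}|X_i(y)|+(\sigma(\theta)+2\eta)(c+\eta)+\frac1n.$$

The first term on the right is $\alpha(\theta)+o_{\mathrm P}(1)$. For any $T$, the second is at most

$$\frac{T|I|}n+\frac1n\sum_{i=1}^n(|X_i(y)|-T)^+.$$

By (3.6), (3.7) and Lemma 3.3 iii.), $|I|=o(n)$. For large fixed $T$, the second term is therefore at most $\eta+o_{\mathrm P}(1)$. Since $\eta$ is arbitrary, the bound follows.

*Bounded case.* Here $X(\theta)\le\sigma(\theta)$ almost surely, which settles the case $c\ge1$. Otherwise take $U=0$, and take $\eta$ so small that $c'=c+\eta<1$. By (3.6) and (3.7), $|I|\le c'n$.

Let $t_y=F_y^{-1}(c')$. These numbers are uniformly bounded, and $t_y\le\sigma(y)$. For every $i$,

$$X_i(\theta)\le\max(X_i(y),t_y)+(\sigma(y)-t_y)\mathbf 1\{i\in I\}+o(1).$$

Averaging over $i$ gives

$$\overline X_n(\theta)\le\mathrm E\max(X(y),t_y)+c'(\sigma(y)-t_y)+o_{\mathrm P}(1)=\alpha_{c'}(y)+o_{\mathrm P}(1).$$

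The bound now follows from the joint continuity of $\alpha_c(\theta)$.

For the last assertion of the theorem, the case $c=0$ gives the upper bound on $M_n$. The lower bound follows from Chebyshev's inequality at deterministic grid points that converge to a maximizer of $\alpha$. □

**PROOF OF THEOREM 3.2.** Put $G_n=\sqrt n\,(\overline X_n-\alpha)$. Apply Lemma 3.4 with $U=0$ and $a=q/2$. Since $|\alpha(\theta)-\alpha(\pi_J\theta)|\le K^{1/p}/n$, the bound (3.6) gives, w.h.p.,

$$\max_{\theta\in\Lambda_{m_n}}|G_n(\theta)-G_n(\pi_J\theta)|\le\frac{C\log\log(nm_n)}{\sqrt n}.\tag{3.8}$$

For the coarser levels we use Bernstein's maximal inequality [VW96, Lemmas 2.2.9 and 2.2.10]. Consider $N$ sums, each of $n$ independent, centered, uniformly bounded terms with variance at most $v$. Their largest absolute value has mean at most $C\big(\sqrt{nv\log(1+N)}+\log(1+N)\big)$.

At level $j$ we have $\log(1+N)\le Cj$ and $v\le C2^{-j\gamma/p}$. Hence, for $0\le j_0\le J$,

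$$\mathrm E\max_\theta|G_n(\pi_J\theta)-G_n(\pi_{j_0}\theta)|\le C\sum_{j>j_0}\sqrt{j\,2^{-j\gamma/p}}+\frac{CJ^2}{\sqrt n}.\tag{3.9}$$

Taking $j_0=0$ and using (3.8) proves i.).

For ii.), note that when $\|\theta-\theta^*\|\le2^{-j_0}$, the point $\pi_{j_0}\theta$ takes at most $3^d$ values. For each of them, $G_n(\pi_{j_0}\theta)-G_n(\theta^*)$ has variance at most $C2^{-j_0\gamma/p}$. Combine this with (3.8) and (3.9), and let first $n$ and then $j_0$ tend to infinity. We find that $G_n(\theta_n)-G_n(\theta^*)\Rightarrow0$ for any random grid points $\theta_n\Rightarrow\theta^*$.

Let $\hat\theta_n$ and $\theta_n^\circ$ maximize $\overline X_n$ and $\alpha$, respectively, over the grid. Both converge to $\theta^*$, the former by i.). Finally,

$$G_n(\theta_n^\circ)-o(1)\le\sqrt n\,(M_n-\alpha^*)\le G_n(\hat\theta_n),$$

and the central limit theorem applies to $G_n(\theta^*)$. □

## 4. GRID SEARCH WITH STORM NOISE

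We now show that Theorem 3.1 is exact when $\gamma\le1$. We make no claim of sharpness for $1<\gamma<d$. The grids must be reasonably well spread.

**A5.** For each $\epsilon\in(0,1)$ and all large $m$, every subcube of $\Lambda$ with side $m^{-(1-\epsilon)/d}$ contains a point of $\Lambda_m$.

Regular lattices satisfy A5. So, almost surely, do independent uniform points.

For $\xi>0$, put $r(\xi)=\exp\big(-(\xi-\sqrt\xi)/\gamma\big)$. Take a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity

$$e^{-\xi}\,r(\xi)^{-d}\,dx\,d\xi.$$

A point $(x,\xi)$ represents a *storm* of strength $\xi$, occupying the cube $x+[0,r(\xi)]^d$ with corner $x$. Independently, let $\xi_0\le0$ have distribution function $\exp(1-e^{-z})$ for $z\le0$. Let $Z(\theta)$ be the supremum of $\xi_0$ and the strengths of the storms that contain $\theta$.

The strengths of the storms containing a given point form a Poisson process on $(0,\infty)$ with intensity $e^{-\xi}d\xi$. Hence $Z$ is stationary, and $Z(\theta)$ has distribution function $\Phi(z)=\exp(-e^{-z})$. The *storm coupling* of the marginals $(F_\theta)$ is

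$$X(\theta)=h_\theta(Z(\theta)),\qquad h_\theta=F_\theta^{-1}\circ\Phi.$$

The underlying copula depends only on $d$ and $\gamma$.

**THEOREM 4.1.** *Let $(F_\theta)$ be the marginals of any family satisfying A3 and A4, with $\gamma\le1$. Their storm coupling satisfies A3 with the same $p$ and $\gamma$, and possibly a larger $K$. For this coupling and any grids satisfying A5:*

i.) *If $V(\log m_n)/n\to\infty$, then $M_n\Rightarrow\max_\theta\sigma(\theta)$ in the bounded case. In the unbounded case $M_n\Rightarrow\infty$, provided that $\max_\theta\sigma(\theta)>0$.*

ii.) *If $V(\log m_n)/n\to c\in(0,\infty)$, then*
$$M_n\Rightarrow\max_{\theta\in\Lambda}\alpha_c(\theta).$$

iii.) *If $V(\log m_n)/n\to0$, then $M_n\Rightarrow\alpha^*$.*

In case ii.), Theorem 3.1 also shows that the selected grid point approaches the set of maximizers of $\alpha_c$.

Suppose that the noise is nontrivial at some maximizer of $\alpha$. By this we mean that $\sigma>0$ there in the unbounded case, or that $F_\theta$ is not a point mass there in the bounded case. Then $\max\alpha_c>\alpha^*$ for every $c>0$. Since the proofs apply along subsequences, we obtain a necessary and sufficient condition in the setting of Theorem 4.1: *$M_n$ is consistent for every coupling of these marginals that satisfies A3 with the given $p$ and $\gamma$ if and only if $V(\log m_n)/n\to0$.*

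The false maximum is produced by a nested sequence of storms, each from a different replication.

**LEMMA 4.2.** *Let $\gamma\le1$, and fix $a\in(q,1)$ and $\theta^*\in\Lambda$. Let $u=u_n$ and the integer $k=k_n\le n$ be deterministic, with $(1-a)^ku\ge(2/q)\log n$. Put $w_j=(1-a)^{k-j}u$.*

*W.h.p. there is a cube $B\subseteq\Lambda$ of side $e^{-u/d}$, all of whose points are within $n^{-2/\gamma}$ of $\theta^*$, such that for every $\theta\in B$,*
$$Z_i(\theta)\ge Z_i(\theta^*)\quad(1\le i\le n),\qquad Z_{i_j}(\theta)\ge qw_j-1\quad(1\le j\le k).$$
*Here $i_1,\dots,i_k$ index the $k$ smallest of $Z_1(\theta^*),\dots,Z_n(\theta^*)$.*

**PROOF.** Consider a cube of side $\delta$ and a point in it. The storms that contain the point but not the whole cube have intensity, in $\xi$, at most

$$e^{-\xi}\min\big(1,d\delta/r(\xi)\big)\le e^{-\xi}\big(d\delta/r(\xi)\big)^\gamma=(d\delta)^\gamma e^{-\sqrt\xi}.\tag{4.1}$$

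Put $\delta_j=e^{-w_j/d}$, so that $\delta_0\le n^{-2/\gamma}$. Fix a cube $B_0\subseteq\Lambda$ of side $\delta_0$ that contains $\theta^*$. In replication $i$, let $\underline Z_i$ be the maximum of $\xi_0$ and the strengths of the storms that contain all of $B_0$. Then $Z_i\ge\underline Z_i$ on $B_0$. By (4.1), $\underline Z_i=Z_i(\theta^*)$ for all $i\le n$, except with probability $O(1/n)$.

We may therefore define $i_1,\dots,i_k$ using the $\underline Z_i$'s, and we condition on these variables. A storm whose corner is interior to $B_0$ cannot contain $B_0$. Such storms thus still form independent Poisson processes with the original intensity.

Suppose that a cube $B_{j-1}\subseteq B_0$ of side $\delta_{j-1}$ has been found using replications $i_1,\dots,i_{j-1}$. In replication $i_j$, look for a storm with strength in $[qw_j-1,qw_j]$ whose corner $x$ lies in the open cube that has the same corner as $B_{j-1}$ and half its side. If there are several, take the strongest.

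Such a storm has side at least $e^{-qw_j/\gamma}=\delta_j$. Also $\delta_j/\delta_{j-1}=e^{-aw_j/d}\le1/2$ for large $n$. Hence $B_j=x+[0,\delta_j]^d$ lies both in the storm and in $B_{j-1}$.

Given the previous steps, the number of such storms is Poisson with mean at least

$$2^{-d}e^{-(1-a)w_j}\exp\Big(-qw_j+\frac{qw_j-1-\sqrt{w_j}}q\Big)=2^{-d}\exp\Big((a-q)w_j-\frac{1+\sqrt{w_j}}q\Big).$$

Since $w_j\ge(2/q)\log n$, this exceeds $n^{(a-q)/q}$ for large $n$. The probability that any of the $k$ steps fails is therefore at most $n\exp(-n^{(a-q)/q})\to0$. Take $B=B_k$. □

**PROOF OF THEOREM 4.1.** We first verify A3. The exponential moment in A4 gives

$$\sup_\theta|F_\theta^{-1}(t)|\le C\log\frac1{t(1-t)},\qquad0<t<1.\tag{4.2}$$

Thus $|h_\theta(\xi)|\le C(1+\xi)$ for $\xi>0$, and $\mathrm E|h_\theta(\xi_0)|^p\le C$.

Let $\delta=\|\theta-\theta'\|$. If $Z(\theta)\ne Z(\theta')$, the larger of the two is the strength $\xi$ of a storm that contains exactly one of the two points, and the smaller lies in $[\xi_0,\xi]$. Summing over such storms and using (4.1), we get

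$$\mathrm E|h_\theta(Z(\theta))-h_\theta(Z(\theta'))|^p\le C\delta^\gamma\int_0^\infty(1+\xi)^pe^{-\sqrt\xi}\,d\xi\le C\delta^\gamma.$$

By (3.1), $\mathrm E|h_\theta(Z(\theta'))-h_{\theta'}(Z(\theta'))|^p\le K\delta^\gamma$. These two bounds prove A3.

Theorem 3.1 now gives iii.) and the upper bound in ii.). The upper bound in the bounded case of i.) is immediate. It remains to show that, for every $c\in(0,\infty)$ and $\eta>0$,

$$\liminf\frac{V(\log m_n)}n\ge c\quad\text{implies}\quad M_n\ge\max_\theta\alpha_c(\theta)-\eta\ \text{ w.h.p.}\tag{4.3}$$

Let $\theta^*$ maximize $\alpha_c$, and fix $\epsilon\in(0,1)$ and $a\in(q,1)$. Define $u_n$ by $V(u_n)=(1-\epsilon)cn$. Then $u_n\ge(1-\epsilon)cn$. By concavity of $V$, also $u_n\le(1-\epsilon/2)\log m_n$ for large $n$.

Let $k$ be the largest integer not exceeding $n$ with $(1-a)^ku_n\ge(2/q)\log n$. Apply Lemma 4.2, and put $I=\{i_1,\dots,i_k\}$. By A5, the cube $B$ contains a grid point $\hat\theta$.

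Since $\Phi(z)\ge1-e^{-z}$, we have $h_\theta(z)\ge x_\theta(z)$ for $z>0$. By A4, uniformly in $j$,

$$X_{i_j}(\hat\theta)\ge\big(\sigma(\theta^*)-o(1)\big)\,Q(qw_j-1).$$

For the remaining replications, let $g_n(t)$ be the infimum of $F_\theta^{-1}(t)$ over $\|\theta-\theta^*\|\le n^{-2/\gamma}$. Then $X_i(\hat\theta)\ge g_n(\Phi(Z_i(\theta^*)))$. By (3.1), $F_\theta$ is weakly continuous in $\theta$, so $g_n\to F_{\theta^*}^{-1}$ at every continuity point of the limit. By (4.2), the convergence also holds in $L^1(0,1)$. The variables $\Phi(Z_i(\theta^*))$ are uniform, so

$$\frac1n\sum_{i=1}^n\big|g_n(\Phi(Z_i(\theta^*)))-X_i(\theta^*)\big|\Rightarrow0.$$

Combining these estimates, we obtain

$$M_n\ge\frac1n\sum_{i\notin I}X_i(\theta^*)+\big(\sigma(\theta^*)-o(1)\big)\frac1n\sum_{j=1}^kQ(qw_j-1)-o_{\mathrm P}(1).\tag{4.4}$$

The empirical quantile function of an integrable i.i.d. sample converges in $L^1(0,1)$. Hence, if $k/n\to c'$, the first term on the right converges to $\int_{c'}^1F_{\theta^*}^{-1}(t)\,dt$.

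In the bounded case, Lemma 3.3 iii.) gives

$$\frac kn\to c'=\min\Big(1,\ (1-\epsilon)\,c\,\frac{\log(1-q)}{\log(1-a)}\Big).$$

Each $Q(qw_j-1)$ equals one for large $n$, so the right side of (4.4) converges to $\alpha_{c'}(\theta^*)$. Letting $a\downarrow q$ and $\epsilon\downarrow0$ proves (4.3).

In the unbounded case, $k=O(\log u_n)=o(n)$ by Lemma 3.3 iii.). The first term in (4.4) therefore converges to $\alpha(\theta^*)$. Since $k<n$, the maximality of $k$ gives $w_0=O(\log n)$, and so

$$\sum_{j=1}^kQ(aw_j)=V_a(u_n)-V_a(w_0)=V_a(u_n)-O(\log n).$$

By concavity and monotonicity, uniformly in $j$,

$$(q/a-o(1))\,Q(aw_j)\le Q(qw_j-1)\le Q(aw_j).$$

By Lemma 3.3 ii.), all limit points of $n^{-1}\sum_jQ(qw_j-1)$ are thus arbitrarily close to $(1-\epsilon)c$ when $a$ is close to $q$. Letting $a\downarrow q$ and $\epsilon\downarrow0$ in (4.4) proves (4.3). □

The same construction shows that the growth condition in Theorem 3.2 ii.) cannot be relaxed when $\gamma\le1$. Let $\alpha$ be Lipschitz with a unique maximizer $\theta^*$. Let $F_\theta$ put mass $1/2$ on each of $\alpha(\theta)\pm1$, and use the storm coupling. Suppose that A5 holds and that $\liminf\log\log m_n/\sqrt n>0$.

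Lemma 4.2 then applies with $u=\frac12\log m_n$ and $k=\lfloor\eta\sqrt n\rfloor$, for some $\eta>0$. W.h.p. the $k$ selected replications have noise $-1$ at $\theta^*$ and $+1$ on $B$, and no other noise term decreases. Hence

$$\sqrt n\,(M_n-\alpha^*)\ge\sqrt n\,\big(\overline X_n(\theta^*)-\alpha^*\big)+2\eta-o(1)\quad\text{w.h.p.},$$

which rules out a centered normal limit.

## References

[AJ12] A. Ahmadi-Javid, *Entropic value-at-risk: a new coherent risk measure*, J. Optim. Theory Appl. **155** (2012), 1105–1123.

[Ald77] D. J. Aldous, *Limit theorems for subsequences of arbitrarily-dependent sequences of random variables*, Z. Wahrsch. Verw. Gebiete **40** (1977), 59–82.

[BCK24] M. Blanchard, D. Cohen, and A. Kontorovich, *Correlated binomial process*, arXiv:2402.07058, 2024.

[Bia26] G. Biau, *The random analyst*, arXiv:2611.21081, 2026.

[CG13] Y. L. Chia and P. W. Glynn, *Limit theorems for simulation-based optimization via random search*, ACM Trans. Model. Comput. Simul. **23** (2013), no. 3, Article 16.

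[Dev78] L. P. Devroye, *The uniform convergence of nearest neighbor regression function estimators and their application in optimization*, IEEE Trans. Inform. Theory **IT-24** (1978), 142–151.

[EG97] K. B. Ensor and P. W. Glynn, *Stochastic optimization via grid search*, Mathematics of Stochastic Manufacturing Systems, Lectures in Applied Mathematics **33**, Amer. Math. Soc., 1997, 89–100.

[GY92] P. Glasserman and D. D. Yao, *Some guidelines and guarantees for common random numbers*, Management Science **38** (1992), 884–908.

[HOT21] R. Huser, T. Opitz, and E. Thibaud, *Max-infinitely divisible models and inference for spatial extremes*, Scand. J. Statist. **48** (2021), 321–348.

[KSH02] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello, *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim. **12** (2002), 479–502.

[Sch02] M. Schlather, *Models for stationary max-stable random fields*, Extremes **5** (2002), 33–44.

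[Sha91] A. Shapiro, *Asymptotic analysis of stochastic programs*, Ann. Oper. Res. **30** (1991), 169–186.

[VW96] A. W. van der Vaart and J. A. Wellner, *Weak convergence and empirical processes*, Springer, New York, 1996.
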